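# THE ACCURACY OF BELIEFS NEEDED FOR NASH PLAY IN FINITELY REPEATED GAMES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A SUBJECTIVE $\eta$-EQUILIBRIUM of a repeated game with perfect monitoring is a vector of strategies, each an exact best response to its owner's beliefs about the others, such that no player misjudges the probability of any event in the play by more than $\eta$. Off the play path the beliefs may be wrong and may conflict. Kalai and Lehrer (1993a) showed that Bayesian players whose priors are compatible with the truth reach such a state in finite time. Kalai and Lehrer (1993b) showed that, when the horizon is finite and $\eta$ is small enough, the resulting play is close to that of an exact Nash equilibrium.

The second result fixes the horizon first, and its proof, by compactness, does not say how small $\eta$ must be. The theory of reputation takes the limits in the other order and reaches the opposite conclusion: any fixed doubt can overturn the Nash prediction of a long enough game (Kreps, Milgrom, Roberts, and Wilson (1982), Fudenberg and Maskin (1986)). To know which conclusion applies, one must know how long a game has to be before an error of size $\eta$ can matter.

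The familiar examples suggest about $\log(1/\eta)$ periods. This is the order in the chain-store game of Kreps and Wilson (1982). Aumann (1992) exhibited a similar amplification of small doubts, and Neyman (1999) obtained cooperation from an exponentially small departure from common knowledge of the horizon.

We determine the worst-case answer, and it is far shorter. Fix a stage game and a rational discount factor $\lambda<1$. Say that the game *unravels* if all its one-shot equilibria give the players their minmax payoffs, as in the prisoners' dilemma. The *critical horizon* is the least number of repetitions at which some subjective $\eta$-equilibrium is farther than $\varepsilon$, in total variation, from the play of every Nash equilibrium. For fixed $\varepsilon\le(1-\lambda)/100$, its smallest possible order as $\eta\to0$ is as follows.

| Stage games | Two players | Three or more players |
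|---|---|---|
| Games that unravel | $\log(1/\eta)$ | $\log\log(1/\eta)$ |
| All games with rational payoffs | $\log\log(1/\eta)$ | $\log\log\log(1/\eta)$ |

Each entry is a lower bound, up to a constant factor, for every game in its class. Each is attained by a single stage game, which depends on $\lambda$ but not on $\eta$ or on the horizon. Thus a third player adds one logarithm, and allowing one-shot equilibria above the minmax level adds another.

Two consequences stand out. First, there is a three-person game in which the conclusion of Kalai and Lehrer requires beliefs that are accurate to a *triply* exponential degree in the horizon. Second, there is a three-person game, with three actions per player, in which no Nash equilibrium ever involves cooperation, while an error of $10^{-300}$ sustains certain cooperation in all but the last eleven periods. The same table holds for the $\varepsilon$-equilibria of Radner (1980). These are worst-case statements, and the new examples rely on exact ties among payoffs.

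For $\eta=0$, the equivalence of subjective and Nash play is due to Fudenberg and Levine (1993) and Kalai and Lehrer (1993b). Its approximate versions are still used in qualitative form, for instance by Wyeth et al. (2025) and Kang (2026). We know of no earlier determination of the dependence on the horizon for general stage games. The example behind the upper left entry is a variant of the classical ones and is included for comparison.

The closest quantitative work is by Etessami and Yannakakis (2010). They showed that in a three-person one-shot game an approximate equilibrium can be far from every exact one even if its error is doubly exponentially small in the size of the game. With two players an exponentially small error guarantees proximity. Since the tree of a repeated game has exponential size, this suggests the lower bounds in the bottom row, and our proofs of those two bounds use standard tools.

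The difficulty is to attain them. A repeated game has one fixed payoff matrix and no states, and its equilibria can be freely concatenated. Our main construction forces such a game to solve a prescribed recursive system of equations at every node of a large subtree. Ummels and Wojtczak (2011) enforced arithmetic relations among continuation payoffs in games that do have states. The device of composing a relation with itself at each level comes from Fischer and Rabin (1974) and Davenport and Heintz (1988).

## 2. THE REPEATED GAME

A stage game $G$ has $n\ge2$ players, finite action sets $\Sigma_i$, and payoff functions $u_i:\Sigma\to\mathbb R$, where $\Sigma=\times_i\Sigma_i$. Elements of $\Sigma$ are called *cells*. Payoffs extend multilinearly to vectors $\alpha$ of mixed actions. The players share a discount factor $\lambda\in(0,1]$.

### 2A. STRATEGIES AND PLAYS

In the $T$-fold repetition $G^T$, a strategy $f_i$ assigns a mixed action $f_i(h)$ to every history $h\in\Sigma^t$, $0\le t<T$. A strategy vector $f$ induces a distribution $\mu_f$ on plays $z\in\Sigma^T$, and payoffs
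$$U_i(f)=E_f\sum_{t=1}^T\lambda^{t-1}u_i(z_t).$$
The distance between the plays of two strategy vectors is
$$d(f,g)=\max_{A\subseteq\Sigma^T}|\mu_f(A)-\mu_g(A)|.$$

We use two standard facts about a Nash equilibrium. Its continuation after a history of positive probability is a Nash equilibrium of the shorter game. Every action that a player uses with positive probability in the first period, followed by the prescribed continuation, gives her the equilibrium payoff.

### 2B. GAMES THAT UNRAVEL

The minmax payoff of player $i$ is $\min_{\alpha_{-i}}\max_{a_i}u_i(a_i,\alpha_{-i})$, where the opponents randomize independently. The game $G$ *unravels* if every Nash equilibrium of $G$ gives every player her minmax payoff.

In that case every Nash equilibrium of $G^T$ plays an equilibrium of $G$ after each history of positive probability. This is well known, and it also follows from (8) below with $\eta=0$. For the contrasting case see Benoît and Krishna (1987).

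## 3. DESCRIPTION OF THE MAIN RESULT

DEFINITION 1: A strategy vector $g$ is a *subjective $\eta$-equilibrium* if there are strategy vectors $g^1,\dots,g^n$ such that, for every $i$:

(a) $g^i_i=g_i$;

(b) $g_i$ is a best response to $g^i_{-i}$; and

(c) $d(g,g^i)\le\eta$.

We say that $g$ is *$\varepsilon$-far from Nash* if $d(g,f)>\varepsilon$ for every Nash equilibrium $f$.

REMARK 1: Kalai and Lehrer (1993b) call $\mu$ $\varepsilon$-close to $\tilde\mu$ if $|\mu(z)-\tilde\mu(z)|\le\varepsilon\tilde\mu(z)$ on a set to which both measures give probability above $1-\varepsilon$. This implies total variation distance at most $2\varepsilon$. By Markov's inequality it is implied by total variation distance at most $\varepsilon^2/4$, for $\varepsilon\le1$. The orders in the table are therefore the same under their definition.

The first two theorems show how small an error can matter.

THEOREM 1: *For every rational $\lambda\in(0,1)$ and each $n\in\{2,3\}$ there is an $n$-person stage game $G$, with rational payoffs, such that for every $T\ge3$ the game $G^T$ has a subjective $\eta$-equilibrium that is $(1-\lambda)/100$-far from Nash, where*
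$$\eta=2^{-2^{T-2}}\quad\text{if }n=2,\qquad\qquad \eta=2^{-2^{2^{T-3}}}\quad\text{if }n=3.$$

THEOREM 2: *For every $\lambda\in(0,1]$ and each $n\in\{2,3\}$ there is an $n$-person stage game $G$ that unravels, in which each player has an action called work, with the following properties.*

(i) *In every Nash equilibrium of $G^T$ nobody ever works and all payoffs are $0$. If all players work, each gets at least $3$ in that period.*

(ii) *Let $0<\eta\le1/4$. Put $k=\lceil\log_4(1/\eta)\rceil$ if $n=2$, and $k=\lceil\log_2\log_2(1/\eta)\rceil$ if $n=3$. For every $T>k+1$, the game $G^T$ has a subjective $\eta$-equilibrium in which all players work with certainty in all but the last $k+1$ periods.*

The play in (ii) is at distance $1$ from every Nash play. The next theorem shows that none of the four examples can be improved in order.

THEOREM 3: *For every stage game $G$ and every $\lambda\in(0,1]$ there is a constant $c$ with the following property. Let $T\ge1$ and $0<\varepsilon\le1/2$. No subjective $\eta$-equilibrium of $G^T$ is $\varepsilon$-far from Nash, provided that one of these conditions holds:*

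(a) *$G$ unravels, $n=2$, and $\eta\le\varepsilon^2\,2^{-cT}$;*

(b) *$G$ unravels and $\eta\le\varepsilon^{2^{cT}}$;*

(c) *the payoffs and $\lambda$ are rational, $n=2$, and $\eta\le\varepsilon^2\,2^{-2^{cT}}$;*

(d) *the payoffs and $\lambda$ are rational and $\eta\le\varepsilon^{2^{2^{cT}}}$.*

Solving for $T$ in the three theorems gives the table. For $n>3$, add to the examples players who have a single action. Remark 3 shows that rational payoffs cannot be replaced by arbitrary real ones in (c) and (d).

Theorem 1 rests on a general embedding result. Call a vector in $\mathbb R^n$ *balanced* if its coordinates sum to zero, and let $\|\cdot\|$ be the maximum norm.

DEFINITION 2: A *scheme* consists of finitely many *classes*. Each class $q$ has a balanced *terminal vector* $\sigma(q)$ and a finite nonempty set of *rules*. A rule consists of finite sets $A_1,\dots,A_n$, each with at least two elements, together with a balanced vector $r(a)$ and a class $\tau(a)$ for each $a\in A=\times_iA_i$.

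The sets of *values* of the scheme are defined recursively. Put $W_0(q)=\{\sigma(q)\}$. A vector $v$ belongs to $W_{k+1}(q)$ if there are a rule of $q$, completely mixed $\alpha_i\in\Delta(A_i)$, and vectors $w(a)\in W_k(\tau(a))$ such that
$$v_i=\sum_{a_{-i}}\alpha_{-i}(a_{-i})\,[r_i(a)+\lambda w_i(a)]\qquad\text{for all }i\text{ and all }a_i\in A_i.\tag{1}$$
The subsets $W_k^\kappa(q)$ are defined by the same recursion, with the added requirement at every level that $|\alpha_i(a_i)-1/|A_i||\le\kappa$ for all $i$ and $a_i$.

All values are balanced. Unlike a repeated game, a scheme dictates what kind of continuation follows each cell, and it compels the players to randomize.

PROPOSITION 1: *Fix $n\in\{2,3\}$, a rational $\lambda\in(0,1)$, and the classes and rules of a scheme, with all $r(a)$ rational. There is $\kappa>0$ with the following property. For any terminal vectors and any balanced vector $v^*$, all of norm at most $1$, and any class $q_0$, there is a stage game $G$ such that, for every $k\ge0$ and $\eta\le1$, if*

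(i) *$v^*\notin W_k(q_0)$, and*

(ii) *$\|v-v^*\|\le\eta$ for some $v\in W^\kappa_k(q_0)$,*

*then $G^{k+2}$ has a subjective $\eta$-equilibrium that is $(1-\lambda)/100$-far from Nash. The payoffs of $G$ are rational if the terminal vectors and $v^*$ are.*

## 4. PROOFS OF THE MAIN RESULT

### 4A. EMBEDDING A SCHEME

We give each class a large payoff offset, so that a continuation payoff reveals its class. The equilibria of the repeated game that maximize total payoff then have to follow the scheme. An opening round of randomization demands such an equilibrium with value exactly $v^*$.

PROOF OF PROPOSITION 1: Let $m$ be the largest number of cells in a rule. Replace each class by $m$ copies, and send the $j$th cell of every rule to the $j$th copy of its destination. This changes no set of values, so we may assume that every $\tau$ is one-to-one. Number the classes $1,\dots,N$.

Put $\Lambda=1/(1-\lambda)$, and let $B\ge1$ bound all $\|r(a)\|$. By induction, all values have norm at most $B\Lambda$. Choose an integer $K>4m(B\Lambda/\lambda+1)$, and define
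$$e=(1,\dots,1,1-n),\qquad \omega(q)=K^qe,\qquad \mathbf 1=(1,\dots,1).$$

*The stage game.* A *block* is a product of action sets, one for each player. Different blocks use disjoint sets of actions. The game has the following blocks.

- For each class $q$ and each of its rules there is a *rule block*, a copy of $A$, with payoff vector $r(a)+\omega(q)-\lambda\omega(\tau(a))$.
- For each class $q$ there is a one-cell *terminal block*, with payoff $\sigma(q)+\omega(q)-\mathbf 1$.
- There is a one-cell *waiting block*, with payoff $-2\cdot\mathbf 1$, and a one-cell *closing block*, with payoff $-(1+2\Lambda)\mathbf 1$.
- In the *opening block* each player chooses *in* or *out*. If all choose in, the payoff is $-2\cdot\mathbf 1-\lambda(\omega(q_0)+v^*+2\Lambda\mathbf 1)$. Otherwise it is $-2\cdot\mathbf 1$.

The total payoff is $0$ in rule blocks, $-n$ in terminal blocks, and at most $-2n$ in the other blocks.

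Let $R\ge1$ be an integer bounding the absolute values of all these payoffs, for all admissible $\sigma$ and $v^*$. Put
$$H=(R+1)\Lambda,\qquad P=10H/\lambda.$$
Choose an integer $L$ so large that, in every rule, the inequalities
$$\alpha_j(s)\ge \frac1{|A_j|}-\frac{H+P\Lambda}{L}\qquad\text{for all }j\text{ and }s\in A_j\tag{2}$$
imply that $\alpha$ is completely mixed and that each $\alpha_{-i}$ is within $K^{-N}$ of uniform in the $\ell_1$ norm. Put $\kappa=1/L$ and $M=R+4+L+nP(L+4)$. None of these constants depends on $\sigma$ or $v^*$.

Each player $i$ also has actions outside the blocks. Let $j=i+1$ modulo $n$. For every rule block and every action $s$ of player $j$ in it, player $i$ has a *guard* action. If she uses it while all the others play in that block, she gets
$$R+4+L\big(1/|A_j|-1_{\{a_j=s\}}\big)$$
and each of the others gets $-M$. We call such a cell a guard cell. Finally, each player has an action *exit*.

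Every cell that is neither in a block nor a guard cell pays $-P$ to everyone. In particular, this is so whenever someone exits.

*Step 1. Every Nash payoff vector $V$, at any horizon, satisfies $-P\Lambda\le V_i\le H$.*

Exiting in every period gives the lower bound. In a guard cell the total payoff is at most $-nP(L+4)$, and in every cell it is at most $0$. Hence $u_i+(nP)^{-1}\sum_ju_j\le R$ in every cell. It follows that
$$V_i\le R\Lambda-(nP)^{-1}\sum_jV_j\le(R+1)\Lambda.$$

*Step 2. Let $\beta$ be a block other than a rule block, and suppose that a Nash equilibrium gives $\beta$ probability at least $1-1/(4\Lambda)$ in its first period. Suppose that each player uses with positive probability an action in $\beta$ such that her continuation payoff is at least $-H$ after every cell of $\beta$ containing that action. Then $\beta$ has probability one.*

The stated action gives its owner at least $-2H$ if the others play in $\beta$. Otherwise it gives at least $-P-\lambda P\Lambda=-P\Lambda$. Hence $V_i\ge-2H-P/4$.

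Consider an action outside $\beta$ that is not a guard. Its stage payoff is $-P$ with probability at least $3/4$, and is never above $R$. If it were used, Step 1 would give $V_i\le-3P/4+2H$. This is impossible, since $P>8H$.

In particular, nobody uses an action of a rule block. A guard therefore pays $-P$ with certainty, and it is excluded in the same way.

*Step 3. Every equilibrium of $G$ has total payoff at most $-n$, with equality only at a terminal cell.*

Suppose that the total is at least $-n$. Cells outside the blocks have total at most $-nP$, so together they have probability at most $1/P$. The probability that all players choose the same block is at most the largest probability that player 1 gives to a block. Thus she gives some block $\beta$ probability at least $1-1/P$, and all players are in $\beta$ with probability at least $1-2/P$.

Suppose that $\beta$ is a rule block. Conditional on the others playing in $\beta$, the payoffs of player 1's guards for $\beta$ average $R+4$. One of them therefore earns at least $(1-2/P)(R+4)-2>R$. Her actions in $\beta$ earn at most $R$, a contradiction.

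So $\beta$ is not a rule block. By Step 2, with zero continuation payoffs, it has probability one. Since the total is at least $-n$, it is a terminal block.

*Step 4. Every Nash equilibrium of $G^{k+1}$ has total payoff at most $-n\lambda^k$. If equality holds, its payoff vector is*
$$V=\omega(q)+w-\lambda^k\mathbf 1\qquad\text{for some class }q\text{ and some }w\in W_k(q).\tag{3}$$

For $k=0$ this is Step 3. Let $k\ge1$. The inequality follows by induction, because no cell has a positive total.

Suppose that equality holds. Then the first-period vector $\alpha$ uses only cells of rule blocks. Its support is a product set, so it lies in a single rule block, belonging to some class $q$. A player can use a guard and then exit forever, and this cannot give her more than $H$. This yields (2), so every cell $a$ of the block has positive probability.

Each continuation must also have maximal total. By induction, the continuation payoff after $a$ is
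$$\omega(\tau'(a))+w(a)-\lambda^{k-1}\mathbf 1$$
for some class $\tau'(a)$ and some $w(a)\in W_{k-1}(\tau'(a))$. Indifference gives, for all $i$ and $a_i$,
$$V_i+\lambda^k-\omega_i(q)=\sum_{a_{-i}}\alpha_{-i}(a_{-i})\Big[r_i(a)+\lambda w_i(a)+\lambda e_i\big(K^{\tau'(a)}-K^{\tau(a)}\big)\Big].\tag{4}$$
It suffices to show that $\tau'=\tau$, since (4) then becomes (1).

For a class $p$, put
$$D_i(p,a_i)=\#\{a_{-i}:\tau'(a)=p\}-\#\{a_{-i}:\tau(a)=p\}.$$
In (4) we have $|r_i(a)+\lambda w_i(a)|\le B\Lambda$. Replacing $\alpha_{-i}$ by the uniform distribution changes the average of the last term by at most $\lambda|e_i|$. Subtracting (4) for two actions $a_i,a_i'$, and using $|e_i|\ge1$, we obtain
$$\Big|\sum_{p=1}^NK^p\big[D_i(p,a_i)-D_i(p,a_i')\big]\Big|\le2m(B\Lambda/\lambda+1)<K/2.$$
The brackets are integers of absolute value at most $2m$. If one were nonzero, the highest such term would make the left side at least $K(1-2m/(K-1))\ge K/2$. So $D_i(p,a_i)$ does not depend on $a_i$. It therefore equals $D(p)/|A_i|$, where
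$$D(p)=|\tau'^{-1}(p)|-|\tau^{-1}(p)|.$$

Since $\tau$ is one-to-one and $|A_i|\ge2$, some action $a_i$ occurs in no cell of $\tau^{-1}(p)$. Hence $D(p)\ge0$. But $\sum_pD(p)=0$, so all $D(p)$ and all $D_i(p,a_i)$ vanish. For any cell $a$, the set $\tau'^{-1}(\tau(a))$ thus consists of one cell, whose $i$th coordinate is $a_i$ for every $i$. This proves $\tau'=\tau$.

*Step 5. The subjective equilibrium.*

Let $v$ be as in (ii), and define $g$ in $G^{k+2}$ as follows.

- In period 1 each player chooses in or out with equal probabilities.
- If all choose in, they play for $k$ periods the rules and mixed actions that witness $v\in W_k^\kappa(q_0)$. They then play the terminal cell of the class they have reached.
- After any other opening cell they wait for $k$ periods and then play the closing cell.
- Once anyone has left the prescribed block, everyone exits forever.

Consider a node of class $q$ and value $w$, with $l$ rule periods to go. By (1) and induction on $l$, every action of player $i$ in the prescribed block yields $\omega_i(q)+w_i-\lambda^l$. The continuation payoffs after period 1 are therefore
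$$\omega(q_0)+v-\lambda^k\mathbf 1\ \text{ if all chose in},\qquad -(2\Lambda+\lambda^k)\mathbf 1\ \text{ otherwise}.\tag{5}$$

On the play path, conforming yields at least $-H$. Leaving a rule block yields at most $R+4+L\kappa-\lambda P<-H$, since at least one period remains. Leaving any other block yields at most $-P<-H-1$. Off the path all actions yield the same payoff. Thus the only equilibrium condition that can fail is indifference in period 1. There the advantage of in over out is $2^{1-n}\lambda(v_i-v_i^*)$.

We remove this advantage through beliefs. Player $i$ believes in $g$, with one exception. In period 2 she expects player $i+1$ to exit with probability $\xi_i$, and otherwise to follow $g$. If $v_i>v_i^*$, the exception applies after all chose in. If $v_i\le v_i^*$, it applies after every other opening cell.

An exit gives her $-P(1+\dots+\lambda^k)$ whatever she does. This is below both payoffs in (5) by at least $P-H\ge1$. Some $\xi_i\le|v_i-v_i^*|$ therefore lowers her expected continuation payoff, after the affected cells, by exactly $|v_i-v_i^*|$.

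She is now indifferent between in and out, and both yield at least $-H-1$. Her ranking of actions in later periods is unchanged. By backward induction $g_i$ is a best response to her beliefs, and $d(g,g^i)\le\xi_i\le\eta$.

*Step 6. The vector $g$ is far from Nash.*

Suppose that $f$ is a Nash equilibrium with $d(f,g)\le\varepsilon_0=(1-\lambda)/100$. Take an opening cell in which someone chooses out, and the single path that $g$ follows after it. Every nonempty initial segment of this path has $\mu_g$-probability $2^{-n}\ge1/8$. So it has positive $\mu_f$-probability, and the conditional probability that $f$ leaves the path at the next step is at most
$$\frac{2\varepsilon_0}{1/8-\varepsilon_0}<\frac1{4\Lambda}.$$
Applying Step 2 backward from the last period, we find that $f$ follows the path with certainty after this opening cell.

Now apply Step 2 to period 1, using the action out. It shows that $f$ plays in the opening block with certainty. Each of the $2^n$ opening cells has positive probability, so every player is indifferent between in and out. The continuation payoff after all choose in must then be exactly
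$$\omega(q_0)+v^*-\lambda^k\mathbf 1.$$
Its total is $-n\lambda^k$. By Step 4, $\omega(q_0)+v^*=\omega(q)+w$ for some $q$ and some $w\in W_k(q)$. Distinct offsets differ by at least $K>B\Lambda+1$, so $q=q_0$. Hence $v^*\in W_k(q_0)$, contrary to (i). *Q.E.D.*

### 4B. THE EXAMPLES

With two players we square a number once in each period. With three we square an exponent.

PROOF OF THEOREM 1: Both schemes contain a class $0$, with terminal vector $0$ and one rule, which pays $0$ and leads back to class $0$. Thus $W_k(0)=\{0\}$.

*Two players.* There are two further classes, $+$ and $-$, with terminal vectors $\pm y_0(1,-1)$. Each has one $2\times2$ rule. In both, $r_2=-r_1$, and
$$r_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \tau_+=\begin{pmatrix}0&+\\-&0\end{pmatrix},\qquad \tau_-=\begin{pmatrix}+&0\\0&-\end{pmatrix}.$$
Take $\kappa$ from Proposition 1, and a rational $y_0$ with $0<y_0\le\min(\kappa,1/2)$.

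Suppose that $W_k(\pm)=\{\pm y_k(1,-1)\}$, and put $y=\lambda y_k$. Then (1) asks for equalizing strategies in the zero-sum games
$$\begin{pmatrix}1&-1+y\\-1-y&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+y&-1\\-1&1-y\end{pmatrix}.$$
These strategies are unique, their probabilities are $1/2\pm y/4$, and the values are $y^2/4$ and $-y^2/4$. Hence
$$W_k(\pm)=W_k^\kappa(\pm)=\{\pm y_k(1,-1)\},\qquad y_{k+1}=(\lambda y_k)^2/4.$$
In particular $0<y_k\le2^{-2^k}$. Apply Proposition 1 with $q_0=+$, $v^*=0$, and $k=T-2$.

*Three players.* There is one further class, $q_0$, with terminal vector $0$ and two rules. In both rules each player $i$ chooses a sign $b_i\in\{-1,1\}$, whose mean we denote by $s_i$.

In the *squaring rule* the signs are the only choices, every cell leads to class $0$, and
$$\begin{aligned}
r_1&=b_1(b_3-b_2+b_2b_3)+b_3,\\
r_2&=b_2(b_1-b_3-b_1b_3)+b_1-b_3,\\
r_3&=b_3(b_2-b_1)-b_1.
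\end{aligned}$$
These payoffs are balanced. The indifference conditions in (1) say that $s_1=s_2=s$ and $s_3=s/(1+s)$ for some $s$. The resulting value has
$$v_1=\frac{s}{1+s},\qquad v_2=\frac{s^2}{1+s}=\frac{v_1^2}{1-v_1}.\tag{6}$$

In the *composition rule* players 1 and 2 also choose labels $\ell_1,\ell_2\in\{0,1,2\}$. A cell leads to $q_0$ if $\ell_1=\ell_2\ne0$, and to class $0$ otherwise. The payoffs are
$$\begin{aligned}
r_1&=b_2-\tfrac\lambda3\,b_2\,1_{\{\ell_1=1\}}+\tfrac\lambda3\,b_3\,1_{\{\ell_1=2\}},\\
r_2&=b_1-\tfrac\lambda3\,b_3\,1_{\{\ell_2=1\}}-\tfrac\lambda3\,b_1\,1_{\{\ell_2=2\}},\\
r_3&=-r_1-r_2.
\end{aligned}$$

We first claim that *every $v\in W_k(q_0)$ has $v_2\ge0$, and has $v_1=0$ if $v_2=0$.* This holds for the terminal vector. It holds for the squaring rule by (6), since $s>-1$.

For the composition rule, argue by induction on $k$. Equation (1) for label $0$ gives $v_1=s_2$ and $v_2=s_1$. For the other labels it then gives
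$$\begin{aligned}
s_1&=3E[w_2\mid\ell_2=2],&\qquad s_3&=-3E[w_1\mid\ell_1=2],\\
s_3&=3E[w_2\mid\ell_2=1],&\qquad s_2&=3E[w_1\mid\ell_1=1].
\end{aligned}$$
Here $w=0$ unless the labels are $(1,1)$ or $(2,2)$, and all cells have positive probability.

The first equation shows that $v_2=s_1\ge0$. If $s_1=0$, then $w_2$ vanishes on all cells with labels $(2,2)$, and by induction so does $w_1$. The second equation gives $s_3=0$. By the third, $w_2$ vanishes on all cells with labels $(1,1)$, and so does $w_1$. The fourth gives $v_1=s_2=0$. This proves the claim.

Next fix a rational $x_0$ with $0<x_0\le\min(\kappa,1/4)$. For $|x|\le x_0$ define
$$\varphi_1(x)=\frac{x^2}{1-x},\qquad\varphi_{k+1}(x)=\varphi_k(-\varphi_k(x)).$$
By induction,
$$0\le2\varphi_k(x)\le(2|x|)^{2^{2^{k-1}}},$$
and in particular $\varphi_k(x)\le|x|$. We claim that
$$(x,\ \varphi_k(x),\ -x-\varphi_k(x))\in W_k^\kappa(q_0)\qquad\text{whenever }|x|\le x_0.$$

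For $k=1$, use the squaring rule with $s=x/(1-x)$. To pass from $k$ to $k+1$, put $y=\varphi_k(x)$ and $y'=\varphi_k(-y)$. Use the composition rule with uniform labels, independent of the signs, and with $(s_1,s_2,s_3)=(y',x,y)$. Continue with $(x,y,-x-y)$ after labels $(1,1)$, and with $(-y,y',y-y')$ after labels $(2,2)$.

Every action of player 1 then yields $x$, and every action of player 2 yields $y'$. Player 3 is indifferent, because the continuation ignores $b_3$ and the expected coefficient of $b_3$ in $r_3$ is zero. All probabilities are within $\kappa$ of uniform. This proves the second claim.

Take $v^*=(x_0,0,-x_0)$. By the first claim it belongs to no $W_k(q_0)$. By the second it is within $2^{-2^{2^{k-1}}}$ of an element of $W_k^\kappa(q_0)$. Apply Proposition 1 with $k=T-2$. *Q.E.D.*

PROOF OF THEOREM 2: *Two players.* Each player works or idles. Work costs $1$ and gives the opponent $4/\lambda$. This is a prisoners' dilemma, and (i) holds.

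As long as both have always worked, let each work with certainty through period $T-k-1$, work with probability $1/2$ in the next $k$ periods, and idle in period $T$. After all other histories both idle. Each player's beliefs are correct except in period $T$. There, if both have always worked, she expects her opponent to work with probability $1/2$. Her error is $4^{-k}/2\le\eta$.

After uninterrupted work, her subjective continuation payoff is $2/\lambda$ in each of the last $k+1$ periods. Indeed, in a randomizing period idling yields $2/\lambda$, and working yields $2/\lambda-1+(\lambda/2)(2/\lambda)$, which is the same. In earlier periods work costs $1$ and preserves a discounted continuation payoff of at least $2$. So her strategy is a best response to her beliefs.

*Three players.* Each player works, idles, or complains. Indices are taken modulo 3. Payoffs are the sum of three terms.

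- Every worker gives $2/\lambda$ to each of the other two players.
- A worker pays $1$ if both others work or if at least one of them complains. Otherwise work is free.
- If player $i$ complains, she receives $1_{\{i+1\text{ works}\}}-1_{\{i+2\text{ works}\}}$.

Let $x_i$ be the probability that player $i$ works in a stage equilibrium. If these probabilities are not all equal, then $x_{i+1}>x_{i+2}$ for some $i$. Complaining is then player $i$'s only best response. So player $i+1$ does not work, which contradicts $x_{i+1}>x_{i+2}$.

Thus all $x_i$ equal some $x$. Work costs at least $x^2$ in expectation, so $x=0$ and all payoffs are $0$. Idling guarantees $0$, and idle opponents hold a player to $0$. Hence the game unravels and (i) holds.

To define $g$, call each history *live* or *dead*. The empty history is live. After a dead history everyone idles forever, which is optimal. In periods $1,\dots,T-k-1$, everyone works after a live history, and the history stays live only if all three work. In period $T-j$, for $1\le j\le k$, each player works with probability $p_j$ after a live history and otherwise idles. In these periods the history stays live if and only if *at least one* player works. In period $T$ everyone idles.

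Beliefs are correct except in period $T$. After a live history, each player then expects each opponent to work with probability $\eta/2$ and otherwise to idle. Her error is at most $\eta$, and idling is a best response.

Let $w_j$ be $\lambda$ times a player's subjective continuation payoff at a live history in period $T-j$. Then $w_0=2\eta$. Define recursively
$$p_j=\frac{\sqrt{w_{j-1}}}{1+\sqrt{w_{j-1}}}\qquad(1\le j\le k).$$
In period $T-j$, work costs $p_j^2$. It raises the probability of staying live by $(1-p_j)^2$, which is worth $(1-p_j)^2w_{j-1}=p_j^2$. Complaining has the same expected payoff as idling. So all three actions are optimal.

Evaluating the payoff from idling gives $w_j\ge4p_j$. It follows by induction that
$$w_j\ge2\eta^{2^{-j}}.$$
Indeed, the bound for $j-1$ gives $\sqrt{w_{j-1}}\ge\eta^{2^{-j}}$, and hence $p_j\ge\eta^{2^{-j}}/2$. By the choice of $k$, we have $w_k\ge1$.

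In period $T-j$ with $j>k$, working yields $4/\lambda-1+w_{j-1}$ and any other action yields $4/\lambda$. If $w_{j-1}\ge1$, then working is optimal and $w_j\ge4$. Backward induction completes the proof. *Q.E.D.*

### 4C. SUFFICIENT ACCURACY

The advantage of two players comes from the following lemma. It is a quantitative form of the description of bimatrix equilibria by extreme points (Mangasarian (1964)).

Let two players have strategy polytopes $X,Y\subseteq[0,1]^J$ and bilinear payoffs $U_1,U_2$. Put
$$V_1(y)=\max_xU_1(x,y),\qquad V_2(x)=\max_yU_2(x,y),$$
$$\rho(x,y)=V_1(y)+V_2(x)-U_1(x,y)-U_2(x,y).$$
The function $\rho$ is nonnegative and convex in each argument. It vanishes exactly at equilibria.

Call $x$ a *corner* if $(x,V_2(x))$ is a vertex of the polyhedron $\{(x,v):x\in X,\ v\ge V_2(x)\}$. Define the corners of $Y$ similarly. Let $\gamma>0$ be a lower bound for the positive values of $\rho$ at the finitely many pairs of corners.

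LEMMA 1: *Let $(x,y)\in X\times Y$.*

(i) *There are convex combinations $x=\sum_kp_kx_k$ and $y=\sum_lq_ly_l$, each of at most $J+2$ corners, such that $\rho(x,y)=\sum_{k,l}p_kq_l\,\rho(x_k,y_l)$.*

(ii) *There is an equilibrium within $(J+2)\sqrt{\rho(x,y)/\gamma}$ of $(x,y)$ in the maximum norm.*

PROOF: The point $(x,V_2(x))$ is a convex combination of vertices plus a nonnegative multiple of $(0,1)$. The multiple is zero, because $V_2$ is convex. By Carathéodory's theorem $J+2$ vertices suffice. Thus $V_2(x)=\sum_kp_kV_2(x_k)$, and likewise for $y$. Bilinearity gives (i).

Put $s=\sqrt{\rho(x,y)/\gamma}$. If $(J+2)s\ge1$, any equilibrium will do for (ii). Otherwise delete the corners of weight at most $s$ and renormalize. This moves $x$ and $y$ by at most $(J+2)s$. Each remaining pair has $p_kq_l>s^2$. By (i) it has $\rho(x_k,y_l)<\gamma$, and so $\rho(x_k,y_l)=0$. By convexity in each argument, $\rho$ vanishes at the new point. *Q.E.D.*

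PROOF OF THEOREM 3: The constants $C\ge1$, and those implicit in $O(\cdot)$, depend only on $G$ and $\lambda$. Let $g$ be a subjective $\eta$-equilibrium with beliefs $g^i$.

*Parts (a) and (b).* Normalize the minmax payoffs to $0$. For a vector $\alpha$ of mixed actions, put
$$\rho(\alpha)=\sum_i\Big[\max_{a_i}u_i(a_i,\alpha_{-i})-u_i(\alpha)\Big].$$
Let $\Delta(\alpha)$ be the total variation distance from $\alpha$, viewed as a distribution on $\Sigma$, to the nearest equilibrium of $G$. We claim that
$$\sum_iu_i(\alpha)\le C\rho(\alpha)^\theta,\qquad\Delta(\alpha)\le C\rho(\alpha)^{\theta/2},\tag{7}$$
with $\theta=1$ in case (a) and with some $\theta\in(0,1/2]$ in case (b).

In case (a), the first inequality holds at pairs of corners, since there are finitely many and its left side is zero when $\rho=0$. It extends to all $\alpha$ by Lemma 1(i). The second follows from Lemma 1(ii).

In case (b), $\Delta$ and $\rho$ are continuous semialgebraic functions on a compact semialgebraic set, and they have the same zeros. The Łojasiewicz inequality (Bochnak, Coste, and Roy (1998, Corollary 2.6.7)) gives $\Delta\le C\rho^\theta$ for some $\theta>0$. Since $\rho$ is bounded, the exponent may be decreased. Finally $\sum_iu_i\le C\Delta$, because all equilibrium payoffs are zero. This proves (7).

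Let $\rho_t=E_g\,\rho(g(h))$, where $h$ is the history before period $t$. Consider the following deviation of player $i$. She follows $g_i$ before period $t$. In period $t$ she plays a stage best response to the true $g_{-i}(h)$. Afterward she plays stage best responses to $g^i_{-i}$.

Under her beliefs, each period after $t$ then yields at least $0$. The joint law of $h$ and the opponents' actions in period $t$ is the same as under $g^i$, so it is within $\eta$ of their law under $g$. The deviation is not profitable against $g^i_{-i}$. Therefore
$$E_g\max_{a_i}u_i(a_i,g_{-i}(h))\le\sum_{s=t}^T\lambda^{s-t}E_gu_i(z_s)+CT\eta.$$
Sum over $i$, and use (7) and Jensen's inequality. With $\delta=CT\eta$, we get
$$\rho_t\le\delta+C\sum_{s>t}\rho_s^\theta.\tag{8}$$

If $\theta=1$, backward induction gives $\rho_t\le(1+C)^{T-t}\delta$. If $\theta\le1/2$ and $\delta\le1$, it gives $\rho_t\le(CT)^2\delta^{\theta^{T-t}}$.

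At every history $h$, let $f(h)$ be a stage equilibrium nearest to $g(h)$. All continuation payoffs of $f$ are zero, so $f$ is a Nash equilibrium. Coupling the two plays period by period, and using (7), gives
$$d(f,g)\le C\sum_t\rho_t^{\theta/2}.$$
This is at most $2^{O(T)}\sqrt\delta$ in case (a), and at most $(CT)^2\delta^{\theta^T/2}$ in case (b). Since $\varepsilon\le1/2$, both assertions follow for large $c$.

*Part (c).* Put $g'=(g^2_1,g^1_2)$, so that each player does what the other expects of her. The probability of a play is a product of one factor for each player. Hence
$$\mu_g(z)\mu_{g'}(z)=\mu_{g^1}(z)\mu_{g^2}(z).$$
This is the cut-and-paste identity of communication complexity; see Bar-Yossef et al. (2004).

Write $\delta_i(z)=(\mu_g(z)-\mu_{g^i}(z))^+$. Wherever $\mu_g>0$,
$$\mu_{g'}\ge\frac{(\mu_g-\delta_1)(\mu_g-\delta_2)}{\mu_g}\ge\mu_g-\delta_1-\delta_2.$$
Thus $d(g,g')\le2\eta$ and $d(g^i,g')\le3\eta$. The best that player $i$ can get against $g'_{-i}$ is $U_i(g^i)$. So no player gains more than $CT\eta$ by deviating from $g'$.

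Represent strategies by realization plans (von Stengel (1996)). The coordinate $x(h,a_1)$ is the product of the probabilities that player 1 gives to her own actions along $h$ and then to $a_1$. The plans form the polytope
$$x\ge0,\qquad\sum_{a_1}x(\emptyset,a_1)=1,\qquad\sum_{a_1'}x(ha,a_1')=x(h,a_1),$$
and similarly for player 2. There are at most $J=2^{O(T)}$ coordinates. The play $z=ha$ has probability $x(h,a_1)y(h,a_2)$, so payoffs are bilinear.

After multiplication by a common denominator of size $2^{O(T)}$, the payoffs have integer coefficients of size $2^{O(T)}$. The polyhedron that defines the corners of $X$ is given by the constraints above and by $v\ge U_2(x,y)$ for all pure plans $y$. All these constraints have integer coefficients of size $2^{O(T)}$.

By Cramer's rule, the coordinates of any vertex have a common denominator at most $(J+1)!\,2^{O(TJ)}=2^{2^{O(T)}}$. The same holds for $Y$. We may therefore take $\gamma=2^{-2^{O(T)}}$.

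Apply Lemma 1(ii) to $g'$, and sum the resulting errors over the $2^{O(T)}$ plays. This gives a Nash equilibrium $f$ with
$$d(f,g)\le2\eta+2^{2^{O(T)}}\sqrt\eta,$$
which proves (c).

*Part (d).* There is a power of $1/2$ in $[\varepsilon^2,\varepsilon]$, so we may assume that $\varepsilon=2^{-j}$. Let $S$ be the set of $\eta\in[0,1]$ for which some subjective $\eta$-equilibrium is $\varepsilon$-far from Nash. If $S$ is empty there is nothing to prove.

Otherwise put $\eta^*=\inf S$. Proposition 2 of Kalai and Lehrer (1993b), together with Remark 1, says that $\eta^*>0$. Its proof applies unchanged when $\lambda=1$.

We use the following case of effective quantifier elimination (Basu, Pollack, and Roy (2006, Theorem 14.16)). Consider a formula over the reals with one free variable and two blocks of at most $J$ quantified variables. Suppose that it is built from any finite number of integer polynomials, of degree at most $D$, where $D\ge2$, with coefficients of at most $b$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $bD^{O(J^2)}$ bits.

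The set $S$ is defined by a formula of the form "there exist $g,g^1,\dots,g^n$ such that, for all $f$, ...". Best responses are expressed by comparisons with all pure strategies, and distances by comparisons on all events. Here $J=2^{O(T)}$, $D=nT$, and $b=O(T+j)$. So $S$ is described by the signs of finitely many integer polynomials in $\eta$, with coefficients of at most $b'=j\,2^{2^{O(T)}}$ bits.

The boundary point $\eta^*$ must be a root of one of these polynomials that is not identically zero. By Cauchy's bound, a nonzero root has modulus at least $2^{-b'-1}$. Hence $\eta^*>\varepsilon^{2^{2^{cT}}}$ for large $c$. *Q.E.D.*

REMARK 2: The proof of (a) uses the number of players only through (7) with $\theta=1$. That inequality also holds, for any $n$, when $G$ unravels and has a unique equilibrium which is strict. Indeed, $\Delta\le C\rho$ near a strict equilibrium, and by compactness everywhere else. So the bound in (a) applies to these games as well.

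REMARK 3: No bound in terms of $T$ covers all games with real payoffs. Take $n=2$, a rational $\lambda<1$, and a scheme with one class and terminal vector $0$. Give it two $2\times2$ rules, with constant payoffs $0$ and $(1-\lambda)(1,-1)$. Every value is rational, since by induction it is the value of a zero-sum game with rational entries.

For an increasing sequence $j_1<j_2<\cdots$, put $v^*=(1-\lambda)\sum_l\lambda^{j_l}(1,-1)$. If the sequence grows fast enough, $v^*$ is irrational. Yet for $k=j_l+1$ it is within $\lambda^{j_{l+1}}$ of an element of $W_k^\kappa$. By Proposition 1, the required accuracy can be made smaller than any prescribed positive function of $T$ at infinitely many horizons.

## 5. OTHER NOTIONS OF APPROXIMATION

So far the players have optimized exactly against slightly wrong beliefs. In an *$\eta$-Nash equilibrium* they have correct beliefs and optimize to within $\eta$. The critical horizons have the same worst-case orders.

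THEOREM 4: *Theorem 3 remains true, under the same conditions (a)–(d), with $\eta$-Nash equilibria in place of subjective $\eta$-equilibria. The strategy vectors constructed for Theorems 1 and 2 are $C\eta$-Nash equilibria, where $C$ depends only on $G$ and $\lambda$.*

PROOF: In parts (a) and (b) take $g^i=g$. The deviation in period $t$ may now gain $\eta$. So (8) holds with $\delta=n\lambda^{-T}\eta$, and the extra factor is absorbed in $c$. In part (c) apply Lemma 1 directly to $g$. In part (d) the set $S$ has a formula of the same kind. Its infimum is positive, because a limit of $\eta$-Nash equilibria as $\eta\to0$ is a Nash equilibrium.

In Theorem 1, and in Theorem 2 for $n=3$, the beliefs differ from the truth in a single period, and by at most $\eta$ after each history. The range of payoffs from that period on is bounded independently of $T$. Hence the true and believed payoffs of every strategy differ by at most $C\eta$.

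In Theorem 2 for $n=2$, the true payoff of every strategy is at most its believed payoff. For $g_i$ the difference is at most $4\eta/\lambda$. *Q.E.D.*

REMARK 4: The three-person example of Theorem 2 is also a reputation equilibrium with a common prior. Let each player independently be, with probability $\eta/2$, a committed type who follows $g_i$ except that she works in period $T$ after a live history. The beliefs in the proof are then the correct Bayesian beliefs of the ordinary types. So the $\log\log(1/\eta)$ endgame does not require anyone to be mistaken.

REMARK 5: Theorem 1 concerns the distribution of the entire play, as does the result of Kalai and Lehrer. Unlike Theorem 2, it asserts no gap in payoffs. Its proof uses discounting and exact ties. We have not determined the sharp order for undiscounted games that do not unravel, nor the order for a generic stage game.
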